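# Connectivity Interdiction and Minimum Cuts with Several Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connectivity interdiction with $d$ resources, an attacker deletes edges of an undirected graph, subject to $d$ budgets, so as to make its minimum cut as light as possible. Deciding whether the graph can be disconnected is the *multicriteria cut* problem. For $t\ge3$ criteria, the fastest known algorithms for that problem take about $n^{2t}$ time.

For every fixed $d$, we give a randomized $(1+\varepsilon)$-approximation for interdiction that exceeds each budget by a factor of at most $1+\varepsilon$. Its running time is near-linear in the number $m$ of edges and polynomial in $1/\varepsilon$. For every fixed $t\geq2$ and polynomially bounded costs, we solve the $t$-criteria cut problem exactly in randomized time $\tilde O(m)+n^{t-1+o(1)}$. The exponent $t-1$ is optimal under the 3SUM hypothesis for $t=3$, and under the Min-Weight Clique hypothesis for $t\ge4$.

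Both algorithms rest on one structure theorem. The approximate min-cuts whose two sides are well connected can be covered, in near-linear time, by products of a constant number of chains that have near-linear total length.

## 1 Introduction

We study *connectivity interdiction with $d$ resources*. An instance consists of a connected undirected multigraph $G=(V,E)$, weights $w:E\to\mathbb Z_{\ge0}$, cost vectors $c:E\to\mathbb Z_{\ge0}^d$ and a budget vector $b\in\mathbb Z_{\ge0}^d$. The attacker removes a set $F\subseteq E$ with $c(F)\le b$, where vectors are compared coordinatewise. The goal is to minimize the weight of a minimum cut of $G-F$, and $\mathsf{OPT}$ denotes the optimal value. Zenklusen [Zen14] introduced the case $d=1$. Several resources already appear in Wood's model of flow interdiction [Woo93].

Closely related is the *$t$-criteria cut problem*: given $c:E\to\mathbb Z_{\ge0}^t$ and $b\in\mathbb Z_{\ge0}^t$, find a cut $C$ that is *feasible*, meaning $c(C)\le b$. For $t=d$, this asks whether $\mathsf{OPT}=0$. By binary search, it also covers minimizing one criterion under budgets on the others.

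Throughout, $n=|V|$ and $m=|E|$. All input numbers are at most $W$, and $L=\lceil\log_2(4mW)\rceil$. The parameters $d$ and $t$ are constants, and $\tilde O(\cdot)$ hides factors polynomial in $L$, whose degree may depend on them. For disjoint $A,B\subseteq V$, we write $E(A,B)$ for the edges between them and $c(A,B)$ for their total cost. A cut is an edge set $\delta(S)=E(S,V\setminus S)$ with $\emptyset\ne S\subsetneq V$, and its *shores* are $S$ and $V\setminus S$. It is *$\alpha$-approximate* if its weight is at most $\alpha$ times the minimum. The following results are known.

- For one resource, Zenklusen [Zen14] obtained a PTAS by way of budgeted cuts. Huang, Obscura Acosta and Yingchareonthawornchai [HOY24] gave an FPTAS with running time $\tilde O(m^2n^4/\varepsilon)$, which Cong and Tian [CT26] improved to $\tilde O(m^2n^3/\varepsilon)$.
- For $t$ criteria, Armon and Zwick [AZ06] gave an $O(mn^{2t})$ algorithm. Aissi, Mahjoub and Ravi [AMR17] achieved randomized time $\tilde O(n^{2t})$, and $\tilde O(n^3)$ for $t=2$.

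These algorithms list or sample candidate cuts one at a time, and each further budget multiplies the number of candidates by about $n^2$. We ask how much of this growth is necessary.

### 1.1 Our Results and Techniques

If the budgets have a little slack, the exponent need not grow at all. All our algorithms are randomized and succeed with high probability.

**Theorem 1 (Interdiction).** *Fix $d\ge1$. Given $\varepsilon\in(0,1)$, in time $\tilde O(m/\varepsilon^{O(d^2)})$ we can find $F\subseteq E$ such that $c(F)\le(1+\varepsilon)b$ and $G-F$ has a cut of weight at most $(1+\varepsilon)\mathsf{OPT}$.*

For the cut problem with strict budgets, each further criterion costs one factor of $n$.

**Theorem 2 (Multicriteria cuts).** *Fix $t\ge2$. If an instance of the $t$-criteria cut problem has a feasible cut, we can*

1. *find a feasible cut in time $\tilde O\big(m+n^{t-1}\cdot\min\{n,2^{O(\sqrt{L\log L})}\}\big)$, which is $\tilde O(m)+n^{t-1+o(1)}$ when $m$ and $W$ are polynomial in $n$;*
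2. *find, for $\varepsilon\in(0,1)$, a cut $C$ with $c_1(C)\le b_1$ and $c_i(C)\le(1+\varepsilon)b_i$ for all $i\ge2$, in time $\tilde O(m/\varepsilon^{O(t^3)})$.*

A graph can have $\Omega(n^t)$ Pareto-optimal cuts [BCX20], so the bound $n^{t-1+o(1)}$ is below the cost of listing them. The next theorem shows that it is conditionally optimal. It also shows that keeping a second budget strict in part 2 already forces the full exponent.

**Theorem 3 (Lower bound).** *Fix $t\ge3$ and $\varepsilon_0>0$. Assume the 3SUM hypothesis if $t=3$, and the Min-Weight $(t-1)$-Clique hypothesis if $t\ge4$. Then no algorithm solves the $t$-criteria cut problem with polynomially bounded costs in time $\tilde O(m+n^{t-1-\varepsilon_0})$, even if it may exceed $b_3,\dots,b_t$ by any factor less than $2$. With the same rule on budgets, the bound also holds for approximating interdiction with $t$ resources within any finite ratio.*

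*Remark 1.* Theorem 1 may exceed every budget, so for $d=1$ it does not replace the FPTAS of [HOY24]. Taking $\varepsilon<1/(1+\max_i b_i)$ respects all budgets exactly, at a price polynomial in $\max_i b_i$. For large budgets, we prove the guarantee of Theorem 2(2) only for the cut problem.

**Our Proof Method.** We start from the weight truncation of [HOY24], which makes the desired cut an $O(1)$-approximate min-cut. We never list the approximate min-cuts. Instead we use a second property of good solutions: if a shore has two loosely attached pieces, then one piece alone is about as good as the whole. So it suffices to consider the following cuts.

**Definition 1 (Cohesive cut).** *Let $u_1,\dots,u_q:E\to\mathbb Z_{\ge0}$ and $0<\rho\le1$. A set $X\subseteq V$ is* $\rho$-cohesive *if for every $\emptyset\ne A\subsetneq X$ there is an $i$ with*
$$u_i(A,X\setminus A)\ \ge\ \rho\cdot u_i(\delta(A))\ >\ 0 .$$
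*A cut is $\rho$-cohesive if both of its shores are.*

**Definition 2 (Box).** *A* box *$(s;V_1,\dots,V_\kappa)$ consists of a vertex $s$ and disjoint lists $V_1,\dots,V_\kappa$ of other vertices, such that the set $V_0$ of all remaining vertices is nonempty. For an integer vector $p$ with $0\le p_j\le|V_j|$, let $S(p)$ consist of $s$ and the first $p_j$ vertices of each $V_j$. The box* contains *the cuts $\delta(S(p))$. Its* length *is $|V\setminus V_0|$, and its* volume *is the sum of the degrees in $V\setminus V_0$.*

**Theorem 4 (Main).** *Fix integers $\alpha,q\ge1$. Let $y,u_1,\dots,u_q:E\to\{0,\dots,W\}$, where $y$ has positive minimum cut, and let $0<\rho\le1$. In time $\tilde O(m/\rho^{O(\alpha)})$ we can compute a collection of boxes such that:*

*(i) each box has at most $4\alpha+1$ lists;*

*(ii) the total length is $\tilde O(n/\rho^{O(\alpha)})$ and the total volume is $\tilde O(m/\rho^{O(\alpha)})$;*

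*(iii) with high probability, every cut that is $\alpha$-approximate for $y$ and $\rho$-cohesive for $u_1,\dots,u_q$ is contained in one of the boxes.*

A box can contain $\Omega(n^\kappa)$ cuts, but it is easy to search approximately. Once the budget is divided among its lists, all constraints are monotone and a single sweep finds a solution.

The exact search needs two more ideas. First, if there are more than $t$ lists, then one of them accounts for at most half of every budget, and its position is almost determined by that of another list. This leaves $t$ free positions. Second, the last two positions can be found together in almost-linear time, by a simultaneous search in $t$ Monge matrices.

**Other Related Work.** The number of approximate min-cuts is bounded in [HW96, Kar00, CX26], and the number of Pareto-optimal cuts in [AMMQ15, BCX20]. Our lower bound builds on the parallel-paths example of [HW96]. Multicriteria cut algorithms are used as subroutines in [DFGS25, CJK26], and hypergraph versions are studied in [CCZ26]. Li and Vaughn [LV26] approximate minimum $k$-cut in near-linear time using unbreakable decompositions.

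Theorem 4 is similar in spirit to flow augmentation [KKPW24], which randomly turns a minimal $s$–$t$ cut with few edges into a minimum one. Our cuts may have many edges, and our proof does not use flows.

We also rely on several standard techniques: tree packing [Kar00], range trees over cuts [CQ17, HOY24], rounded Pareto sets [PY00], propagation of monotone constraints [HN94], and searching in Monge arrays [AP88]. The Monge property entered min-cut algorithms through [MN20, GMW21].

### 1.2 Organization

Section 2 proves Theorem 4. Section 3 gives the approximation algorithms, and Section 4 the exact algorithm. Section 5 proves the lower bound. The appendix describes the data structure that the algorithms share.

## 2 Covering Cohesive Cuts by Boxes

**Proof Outline.** We first order the vertices so that the desired cut splits them into a constant number of intervals. Cohesion lets us travel from one interval to another without crossing the cut. We do not know the intervals, but we can still record such a journey as a list, which we call a guide. We then build the box by inserting intervals from longest to shortest, using the guides to place them.

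We use the following result of Karger [Kar00] (see also [CQ17]).

**Theorem 5 (Tree packing).** *Fix an integer $\alpha\geq1$. A weighted graph with positive minimum cut has $n^{O(\alpha)}$ $\alpha$-approximate cuts. In $\tilde O(m)$ time one can compute, with high probability, a minimum cut and $O(\log n)$ spanning trees such that every $\alpha$-approximate cut has at most $2\alpha$ edges in one of the trees.*

Put $k=2\alpha$ and fix a vertex $r_0$. Fix a cut $\delta(S)$ as in Theorem 4(iii), with $r_0\notin S$, and a tree that contains at most $k$ of its edges. Identify $V$ with $\{1,\dots,n\}$ by a preorder traversal from $r_0$. The set $S$ is a symmetric difference of at most $k$ subtrees, so it is a union of at most $k$ intervals.

A *run* is a maximal interval of vertices lying in one shore. Each shore has at most $k+1$ runs. In this section, $k$ and $q$ are constants. Whenever a construction repeats an element of a list, we keep only its first occurrence.

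**Definition 3 (Guide).** *A* guide *for a run $R$ is a list that meets $R$, and in which every element before the first element of $R$ lies in the same shore as $R$.*

**Two random procedures.** The procedure SAMPLE chooses $i\in\{1,\dots,q\}$ and $\eta\in\{2,4,\dots,2^L\}$ uniformly. It then puts each edge $e$ into a set $H$ independently with probability $\min\{1,u_i(e)/\eta\}$. We flip the coin of an edge only when the edge is inspected.

**Lemma 1.** *Let $X$ be $\rho$-cohesive and $\emptyset\ne A\subsetneq X$. With probability $\Omega(\rho/L)$, the set $H\cap\delta(A)$ is a single edge, and this edge joins $A$ to $X\setminus A$.*

*Proof.* With probability at least $1/(qL)$, the index $i$ is as in Definition 1 and $2u_i(\delta(A))\le\eta<4u_i(\delta(A))$. The sampling probabilities then sum to at most $1/2$ on $\delta(A)$, and to at least $\rho/4$ on $E(A,X\setminus A)$. So the event has conditional probability at least $\rho/8$. ∎

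The procedure MARK takes a list $\Gamma$. It chooses uniformly a power of two $\ell\le n$, a direction (up or down), a residue modulo $4$, and two numbers $a,a'\in\{0,\ell,2\ell\}$. It rounds each element of $\Gamma$, in the chosen direction, to a multiple $z$ of $\ell$. Among the distinct values $z\in[1,n]$ for which $z/\ell$ has the chosen residue, it keeps each independently with probability $1/2$. The survivors, in the order inherited from $\Gamma$, are the *markers*.

A marker $z$ has a *left wing* $(z-1,z-2,\dots,z-a)$, a *right wing* $(z,z+1,\dots,z+a'-1)$, and a *zone* $[z-2\ell,z+2\ell)$. Positions outside $[1,n]$ are omitted. The zones are pairwise disjoint. Each zone contains both wings of its marker and every element that was rounded to the marker.

**Lemma 2.** *Let $I\subseteq[1,n]$ be an interval that meets $\Gamma$, and let $v$ be the first element of $\Gamma$ in $I$. Let $D$ be a union of $O(k)$ intervals, each of length at most $|I|$. With probability $\Omega(1/L)$ there is a marker $z^*\in I$ such that:*

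*(a) $I$ is the union of a prefix of each wing of $z^*$, and these wings extend fewer than $|I|$ positions beyond $I$;*

*(b) the zone of every other marker avoids $D$;*

*(c) the zone of every marker before $z^*$ contains an element that precedes $v$ in $\Gamma$.*

*Proof.* With probability $\Omega(1/L)$ we have $\ell\le|I|<2\ell$. One of the two roundings of $v$ then lies in $I$; call it $z^*$. With constant probability, the direction and the residue are those of $z^*$, and $a,a'$ are the numbers $z^*-\min I$ and $\max I-z^*+1$ rounded up to multiples of $\ell$. This gives (a).

Each interval of $D$ meets at most two potential zones. So with constant probability $z^*$ is kept and every other value whose zone meets $D$ is dropped. This gives (b). A marker before $z^*$ is the rounding of an element before $v$, which gives (c). ∎

**Finding guides.** Give each vertex the *size* $\omega(v)=\deg(v)+m/n$, so that $\omega(V)=3m$. The procedure GROW$(x,\theta)$ sets $\Gamma_1=(x)$ and does the following for $h=1,\dots,k+1$.

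1. Apply MARK to $\Gamma_h$. Let $\Lambda_{2h-1}$ be the concatenation of the left wings, and $\Lambda_{2h}$ that of the right wings, both in marker order. Keep only the longest prefix of size at most $\theta$ of each.
2. Choose $\Lambda$ uniformly from $\Lambda_1,\dots,\Lambda_{2h}$, and draw a fresh $H$ by SAMPLE. Form $\Gamma_{h+1}$ by going through $\Lambda$ in order and listing the $H$-neighbors of each vertex.

We stop generating a concatenation once its size exceeds $\theta$, so GROW takes $\tilde O(\theta)$ time.

**Lemma 3.** *Let $X$ be a shore of the fixed cut, let $x\in X$, and let $\omega(X)\le\theta$. With probability $\Omega((\rho/L^2)^{k+1})$, the lists $\Lambda_j$ together cover $X$, and every run of $X$ has a guide among $\Gamma_1,\dots,\Gamma_{k+1}$.*

*Proof.* We find distinct runs $R_1,R_2,\dots$ of $X$ such that, with $A_h=R_1\cup\dots\cup R_h$ and $A_0=\emptyset$:

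- the first element of $\Gamma_h$ outside $A_{h-1}$ exists and lies in $R_h$;
- $A_h$ is a union of prefixes of $\Lambda_1,\dots,\Lambda_{2h}$.

The first property makes $\Gamma_h$ a guide for $R_h$. It holds for $h=1$, where $R_1$ is the run of $x$.

Suppose the first property holds for $h$ and the second for $h-1$. Apply Lemma 2 with $I=R_h$, letting $D$ be the set of endpoints of all runs. A zone that avoids $D$ lies inside one run. So by (b) and (c), the zones of all markers before $z^*$ lie in $A_{h-1}$. By (a), the two concatenations have prefixes that lie in $A_h$ and together cover $R_h$. These prefixes have size at most $\theta$, so they are kept. This is the second property for $h$.

If $A_h=X$, we are done. Otherwise Lemma 1 shows that, with probability $\Omega(\rho/L)$, we have $H\cap\delta(A_h)=\{uv\}$ with $u\in A_h$ and $v\in X\setminus A_h$. With probability at least $1/(2h)$, the chosen list $\Lambda$ has a prefix that lies in $A_h$ and contains $u$. The only $H$-neighbor of this prefix outside $A_h$ is $v$. So the first property holds for $h+1$, where $R_{h+1}$ is the run of $v$. ∎

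**From guides to a box.** Say that a partition of $V$ into lists *represents* a set if the set meets every list in a prefix. Reversing all lists gives a representation of the complement.

**Lemma 4.** *Suppose we are given $O(k)$ lists that include a guide for every run. In $\tilde O(n)$ time we can partition $V$ into at most $2k+1$ lists that represent $S$ with probability $\Omega(L^{-k})$.*

*Proof.* For the analysis, define $S_0=S,S_1,\dots$ as follows. If $S_j\ne\emptyset$, consider its maximal intervals and the gaps between consecutive ones. Let $I_j$ be a shortest of all these, and put $S_{j+1}=S_j\triangle I_j$. Each step reduces the number of maximal intervals by one, so $S_h=\emptyset$ for some $h\le k$. The lengths $|I_j|$ are nondecreasing.

Each step also removes two boundaries and creates none. A position next to a surviving boundary has therefore never changed side. Consequently $I_j$ contains an original run $R$, starting at $\min I_j$, that lies in $S$ if and only if $I_j$ lies in $S_j$.

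The algorithm guesses $h$ and starts with one list of all vertices, which represents $S_h$. We show how to pass from a representation of $S_{j+1}$ to one of $S_j$ with probability $\Omega(1/L)$. Each guess below is a uniform choice among constantly many possibilities.

Guess whether $I_j\subseteq S_j$, and suppose first that it is. Guess a guide for $R$ and apply MARK to it. Use Lemma 2 with $I=I_j$, letting $D$ consist of $I_0,\dots,I_{j-1}$ and the endpoints of all original runs. The zone of $z^*$ contains $I_j$. Every other zone avoids $D\cup I_j$, so membership in $S$, $S_j$ and $S_{j+1}$ is the same, and constant, on that zone. By (c) and Definition 3, the zones before $z^*$ lie in $S_{j+1}$. On the other hand, $z^*\notin S_{j+1}$.

Guess the current list $\Lambda$ that contains $z^*$, and discard the markers outside $\Lambda$. Scan the other markers in marker order, and retain one only if it lies later in $\Lambda$ than all markers scanned before it. Since $S_{j+1}$ meets $\Lambda$ in a prefix, $z^*$ is retained. Every marker retained after it lies outside $S_{j+1}$, and so does its zone.

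Remove the wings of the retained markers from all current lists. Add two lists: the concatenation of their left wings, and that of their right wings. On what remains of the old lists, $S_j$ agrees with $S_{j+1}$. In each new list, the wings before that of $z^*$ lie in $S_j$, and the wings after it avoid $S_j$. By the minimality of $I_j$, positions outside $I_j$ and within distance $|I_j|$ of it avoid $S_j$. So by (a), $S_j$ meets each wing of $z^*$ in a prefix. The new partition thus represents $S_j$.

If $I_j$ is a gap, reverse all lists, carry out the same step with all sets complemented, and reverse the lists again. ∎

**Finishing the proof.** GROW needs a starting vertex in $S$. When $S$ is small we must try many starting vertices, so each attempt has to be local.

*Proof of Theorem 4.* We describe one trial for one tree. Choose a power of two $\theta\le6m$ uniformly. Lay out the vertices in order as consecutive half-open segments of lengths $\omega(v)$. Call $s\ne r_0$ a *start* if its segment contains a multiple of $\theta/(2k)$. There are $O(m/\theta)$ starts. For each start $s$, do the following.

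1. Run GROW$(s,\theta)$. Let $U$ consist of $s$ and all vertices other than $r_0$ in the lists $\Lambda_j$.
2. Contract $V\setminus U$ to a vertex $r$. Keep the order on $U$, put $r$ last, and renumber the vertices consecutively.
3. In the contracted graph, run GROW from $s$ and from $r$ with no size limit. Apply Lemma 4 to the resulting lists $\Gamma_h$.
4. Delete $s$ and $r$ from the partition obtained. Output its lists, together with $s$, as a box.

The sets $U$ have total size $O(m)$. By the definition of $\omega$, they have total cardinality $O(n)$ and total volume $O(m)$. Steps 2–4 take time near-linear in the volume of $U$, so a trial takes $\tilde O(m)$ time.

With probability $\Omega(1/L)$ we have $\theta/2<\omega(S)\le\theta$. Some run of $S$ then has size greater than $\theta/(2k)$ and contains a start $s$. For this start, the event of Lemma 3 in Step 1 gives $S\subseteq U$. In the contracted graph, $S$ is then still a union of at most $k$ intervals, and both shores are still $\rho$-cohesive. So Lemmas 3 and 4 apply in Step 3. Altogether, a trial outputs a box containing $\delta(S)$ with probability $\Omega((\rho/L)^{O(\alpha)})$.

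Repeat $O((L/\rho)^{O(\alpha)})$ times for each tree of Theorem 5. A union bound over the $n^{O(\alpha)}$ approximate cuts completes the proof. ∎

## 3 Near-Linear Time Approximation

We treat interdiction and multicriteria cuts together. Each edge has one or two *options*, which are vectors in $\mathbb Z_{\ge0}^t$, where $t\geq2$. A *solution* is a cut together with one option for each of its edges. Its cost is the sum of these options, and it is *feasible* if the cost is at most $b$.

In the $t$-criteria problem, the only option of $e$ is $c(e)$. For interdiction we take $t=d+1$, with option $(c(e),0)$ for removing $e$ and option $(0,w(e))$ for leaving it. The last budget is then a target for the remaining weight.

We may assume that all budgets are positive. If $b_i=0$, double all costs in coordinate $i$ and set $b_i=1$. Any cost below $2b_i$ is then zero.

**Truncated weights.** The next definition is the vector form of the truncation in [HOY24]. Let $\nu(e)$ be the minimum of $\max_i x_i/b_i$ over the options $x$ of $e$, and call a minimizer the *default* option. Put
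$$y(e)=\min\{t+1,\ \lceil m\,\nu(e)\rceil/m\}.$$
If $y(F)\le1$, then the default options on $F$ cost at most $y(F)\cdot b$. So a cut of $y$-weight at most $1$ gives a feasible solution. We test for one using Theorem 5, and from now on assume that
$$y(C)>1\quad\text{for every cut }C.\tag{1}$$
Every option $x$ of $e$ satisfies $\nu(e)\le\sum_i x_i/b_i$. Hence the cut of a feasible solution has $y$-weight at most $t+1$, and is $(t+1)$-approximate. When applying Theorem 4, we multiply $y$ by $m$ to make it integral.

**Lemma 5.** *Assume (1), and let $0<\varepsilon<1$. If a feasible solution exists, then some solution costs at most $b_1$ in coordinate $1$ and at most $(1+\varepsilon)b$ overall, and its cut is $(t+1)$-approximate and $\rho$-cohesive for $y$, where $\rho=\varepsilon/(2t(t+2))$.*

*Proof.* Put $\eta=\varepsilon/(2t)\le1/4$ and start from a feasible solution. Suppose that a shore $X$ of the current cut has a partition into nonempty sets $A,B$ with $y(A,B)<\eta$. Use default options on $E(A,B)$ and keep the current options on $\delta(X)$. This gives solutions on $\delta(A)$ and on $\delta(B)$.

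Each of them costs at most $\eta b$ more than the current solution. Their first coordinates sum to at most $(1+2\eta)b_1$, so one of them has first coordinate at most $b_1$. We move to that solution.

We have $y(\delta(A))+y(\delta(B))<y(\delta(X))+2\eta$. So by (1), each move lowers the $y$-weight of the cut by at least $1/2$. The process therefore stops within $2t$ moves, at cost at most $(1+\varepsilon)b$.

At that point, every shore $X$ and every $\emptyset\ne A\subsetneq X$ satisfy $y(A,X\setminus A)\ge\eta$ and $y(A,V\setminus X)\le t+1$. Thus $y(A,X\setminus A)\ge\frac{\eta}{t+2}\,y(\delta(A))>0$. ∎

In a box, call a vertex set *simple* if it is a union of constantly many of the following: $\{s\}$, $V_0$, and contiguous parts of lists. The appendix proves the following lemma.

**Lemma 6 (Cut Oracle).** *For a box of volume $v$, the following queries can be answered for disjoint simple sets $A,B$.*

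- *If every edge has one option: return $c(A,B)$. This takes $\tilde O(1)$ time after $\tilde O(v)$ preprocessing.*
- *TEST$(A,B,\beta)$: accept if some choice of options on $E(A,B)$ costs at most $\beta$, and accept only if some choice costs at most $(1+\varepsilon)\beta$. This takes $\tilde O(\varepsilon^{-O(t)})$ time after $\tilde O(v/\varepsilon^{O(t)})$ preprocessing. After an acceptance, such a choice can be recovered in $\tilde O(v)$ time.*

For a position vector $p$ in a box, let $P_j$ be the first $p_j$ vertices of $V_j$, and let $Q_j$ be the rest of $V_j$. Put $P_0=\{s\}$ and $Q_0=V_0$. The sets $E(S(p),Q_j)$, for $0\le j\le\kappa$, partition $\delta(S(p))$.

> **Algorithm 1: Approximate search**
>
> **Input:** an instance satisfying (1), and $\varepsilon\in(0,1)$.
>
> Compute the boxes of Theorem 4 for $\alpha=t+1$, $q=1$, $u_1=y$ and $\rho$ as in Lemma 5.
>
> For each box, try all vectors $\beta_0,\dots,\beta_\kappa\geq0$ whose $i$-th coordinates are multiples of $\varepsilon b_i/(\kappa+1)$ and whose sum is at most $(1+2\varepsilon)b$:
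>
> 1. Set $p=0$.
> 2. While TEST$(S(p),Q_j,\beta_j)$ rejects for some $j$: if $j=0$ or $p_j=|V_j|$, abandon this attempt; otherwise increase $p_j$ by one.
> 3. If all tests accept, return $\delta(S(p))$ with the recovered options.

**Running Time.** Since $\kappa=O(t)$, each box has $O(\varepsilon^{-O(t^2)})$ attempts. The number of tests in an attempt is linear in the length of the box. By Theorem 4(ii), the total time is $\tilde O(m/\varepsilon^{O(t^2)})$.

**Correctness.** A returned solution costs at most $(1+\varepsilon)(1+2\varepsilon)b$. Suppose that a feasible solution exists. With high probability, the cut of Lemma 5 equals $\delta(S(p^*))$ in some box. Let $\beta_j$ be the cost of that solution on the $j$-th part of the cut, rounded up to the grid. This choice is among those tried.

During this attempt we always have $p\le p^*$. Indeed, suppose that $p\le p^*$, and that $j=0$ or $p_j=p_j^*$. Then $E(S(p),Q_j)$ is a subset of the $j$-th part of $\delta(S(p^*))$, so test $j$ accepts. Hence a rejection implies $j\ge1$ and $p_j<p_j^*$. The attempt is never abandoned, and it returns a solution.

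*Proof of Theorem 1.* Run Algorithm 1 with each of the weight targets $0$ and $\lfloor(1+\varepsilon)^h\rfloor\le2mW$, and keep the solution of least remaining weight. One of these $O(L/\varepsilon)$ targets lies between $\mathsf{OPT}$ and $(1+\varepsilon)\mathsf{OPT}$. Dividing $\varepsilon$ by a constant gives the theorem. ∎

*Proof of Theorem 2(2).* Use the same boxes, but split each cut into the sets $E(P_j,Q_l)$ with $0\le j,l\le\kappa$. For each $i\ge2$, try all allowances $\beta_{jli}\geq0$ that are multiples of $\varepsilon b_i/(\kappa+1)^2$ and sum to at most $(1+2\varepsilon)b_i$. There are $O(\varepsilon^{-O(t^3)})$ choices. Constraint $(j,l)$ requires $c_i(P_j,Q_l)\le\beta_{jli}$ for all $i\ge2$. For some box and some choice, the cut of Lemma 5 meets all constraints.

If a constraint depends on at most one coordinate of $p$, give it penalty $1$ when it is violated and $0$ otherwise. Every other constraint has the form $p_l\ge g(p_j)$, for a nondecreasing integer function $g$ that we can tabulate by binary search. Give it penalty $\max\{0,g(p_j)-p_l\}$. These penalties are submodular in $p$, and hence so is
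$$f(p)=c_1(\delta(S(p)))+(b_1+1)\cdot(\text{sum of the penalties}).$$
We have $f(p)\le b_1$ exactly when $p$ meets all constraints and the first budget. So it suffices to minimize $f$.

We use the usual divide and conquer (cf. [AP88]). Fix the last coordinate at the middle value $h$ of its range, and recursively find a minimizer $p'$ of this slice. If $p_\kappa\le h$, then $p\vee p'$ lies in the slice, so submodularity gives $f(p\wedge p')\le f(p)$. The case $p_\kappa\ge h$ is symmetric. It therefore remains to search $\{p\le p':p_\kappa<h\}$ and $\{p\ge p':p_\kappa>h\}$.

Let $N$ be the length of the box. At any one depth there are at most $N$ subproblems, and in each coordinate their ranges overlap only at endpoints. Their total side length is thus $O(N)$. By induction on $\kappa$, we evaluate $f$ at $O(N\log^{\kappa-1}N)$ points, each in $\tilde O(1)$ time. Halving $\varepsilon$ finishes the proof. ∎

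## 4 An Exact Algorithm for Multicriteria Cuts

We now prove Theorem 2(1). Every edge has one option, and we assume (1). Lemma 5 is no longer available, since it loses a factor $1+\varepsilon$. We use cohesion with respect to the criteria themselves.

**Lemma 7.** *A feasible cut $C$ that minimizes $\sum_i c_i(C)$ among feasible cuts is $\frac12$-cohesive for $c_1,\dots,c_t$.*

*Proof.* Let $X$ be a shore and $\emptyset\ne A\subsetneq X$. Put $x=c(A,X\setminus A)$ and $z=c(A,V\setminus X)$. Then $c(\delta(X\setminus A))=c(C)+x-z$. Also $c(\delta(A))=x+z$, which is nonzero by (1).

If $x_i>z_i$ for some $i$, this coordinate satisfies Definition 1. Otherwise $\delta(X\setminus A)$ is feasible, so minimality gives $x=z$. Then any coordinate with $x_i>0$ satisfies Definition 1. ∎

### 4.1 The Schematic Algorithm

We need to tie several lists of a box together.

**Definition 4 (Chain system).** *A* chain system *in a box partitions the lists into groups, with vertex sets $U_1,\dots,U_\kappa$. Group $j$ has a* chain *$\mathcal P_j$, a strictly nested family of sets, each of which is a union of prefixes of the lists in the group. The system contains the cuts $\delta(\{s\}\cup P_1\cup\dots\cup P_\kappa)$ with $P_j\in\mathcal P_j$.*

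A box is itself a chain system, with one list per group. In a box of length $N$, every chain has at most $N$ members. Each member is stored as a tuple of prefix lengths.

**Lemma 8 (Merging).** *Consider a system with $\kappa>t$ chains in a box of length $N$, and assume that the cut oracle has been built. In $\tilde O(N)$ time we can either find a feasible cut, or construct $O(L^t)$ systems with $\kappa-1$ chains that together contain every feasible cut of the given system.*

*Proof.* For $P\in\mathcal P_j$ and $P'\in\mathcal P_l$ with $l\ne j$, define
$$\pi_j(P)=c\big(P,(U_j\setminus P)\cup V_0\big)+c\big(\{s\},U_j\setminus P\big),$$
$$\gamma_{jl}(P,P')=c(P,U_l\setminus P')+c(P',U_j\setminus P),\qquad \sigma_j(P)=b-2\pi_j(P).$$

Let $(P_1,\dots,P_\kappa)$ give a feasible cut. Its cost is $c(\{s\},V_0)+\sum_j\pi_j+\sum_{j<l}\gamma_{jl}$. So the $\kappa$ nonnegative vectors $2\pi_j+\sum_{l\ne j}\gamma_{jl}$ sum to at most $2b$. In each coordinate $i$, at most one of them exceeds $b_i$. Since $\kappa>t$, one of them is at most $b$ in every coordinate. For its index $j$, we have $\sum_{l\ne j}\gamma_{jl}\le\sigma_j(P_j)$. Hence there is a vector $\tau$, with entries zero or powers of two, such that
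$$\tau\le\sigma_j(P_j)\le2\tau\qquad\text{and}\qquad\gamma_{jl}(P_j,P_l)\le2\tau\ \text{ for all }l\ne j.\tag{2}$$

We try all $O(L^t)$ pairs $(j,\tau)$. For each, restrict $\mathcal P_j$ to the members $P$ with $\tau\le\sigma_j(P)\le2\tau$. For consecutive remaining members $P\subsetneq P^+$, let $A=P^+\setminus P$. If $\delta(A)$ is feasible, we return it. Otherwise $c_i(\delta(A))>b_i$ for some $i$.

The edges from $A$ to $P\cup\{s\}$ are counted in $\pi_j(P)$. The edges from $A$ to $(U_j\setminus P^+)\cup V_0$ are counted in $\pi_j(P^+)$. Since $\pi_j(P)+\pi_j(P^+)\le b-\tau$, the other edges of $\delta(A)$ have $c_i$-cost greater than $\tau_i$. So for some $l\ne j$,
$$c_i(A,U_l)>\tau_i/\kappa.\tag{3}$$
Label $P$ with such a pair $(i,l)$. Only the largest remaining member has no label. To cover it, we output the system in which this fixed set is added to every member of one other chain, and the two groups are united.

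Now fix a label $(i,l)$, and let $R_1\subsetneq R_2\subsetneq\cdots$ be the members that carry it. By (3), the numbers $c_i(R_h,U_l)$ increase by more than $\tau_i/\kappa$ from each $h$ to the next. For $P'\in\mathcal P_l$, let $\phi(P')$ be the least $h$ with
$$c_i(R_h,U_l)\ge c_i(P',U_j)-2\tau_i .$$
This function is nondecreasing along $\mathcal P_l$. So for each offset $0\le o<4\kappa$, the sets $P'\cup R_{\phi(P')+o}$, where defined, form a chain on $U_l\cup U_j$. We output the system in which this chain replaces $\mathcal P_j$ and $\mathcal P_l$.

It remains to check that the feasible cut is covered when $P_j=R_h$. By (2),
$$|c_i(P_j,U_l)-c_i(P_l,U_j)|=|c_i(P_j,U_l\setminus P_l)-c_i(P_l,U_j\setminus P_j)|\le2\tau_i .$$
Thus $\phi(P_l)\le h$, and $c_i(R_h,U_l)-c_i(R_{\phi(P_l)},U_l)\le4\tau_i$. It follows that $h-\phi(P_l)<4\kappa$. This includes the case $\tau_i=0$, because (3) is strict. All quantities are computed with $\tilde O(N)$ oracle queries. ∎

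Once $t$ chains remain, we can enumerate their cuts in $\tilde O(N^t)$ time. The next lemma saves almost a factor $N$. For a matrix $M$ with entries in $\mathbb Z^t$, define the *defect* of the rectangle $[i,i']\times[j,j']$ as
$$\Delta=M(i,j')+M(i',j)-M(i,j)-M(i',j').$$
Call $M$ *Monge* if every defect is a nonnegative vector. Call an entry *feasible* if it is at most $0$ in every coordinate.

**Lemma 9 (Simultaneous Monge search).** *Let $M$ be Monge, with at most $N\le2^L$ rows and columns, and with all coordinates of its entries bounded by $2^L$ in absolute value. Suppose that an entry can be evaluated in $\tilde O(1)$ time. Then we can find a feasible entry, or report that there is none, in time $N\cdot2^{O(\sqrt{L\log L})}$.*

> **Algorithm 2: Exact search**
>
> **Input:** a $t$-criteria instance satisfying (1).
>
> 1. Compute the boxes of Theorem 4 for $\alpha=t+1$, $\rho=1/2$, $q=t$ and $u_i=c_i$. Build their cut oracles.
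> 2. Apply Lemma 8 repeatedly, until a feasible cut is found or every system has at most $t$ chains. Pad each system to $t$ chains with copies of $\{\emptyset\}$.
> 3. In each system, try every choice of members from the first $t-2$ chains. Search the last two chains by Lemma 9 or by enumeration, whichever has the smaller time bound.

**Correctness.** Suppose that a feasible cut exists. With high probability, the cut of Lemma 7 lies in a box. Step 2 either finds a feasible cut or preserves this one.

In Step 3, let $S_0$ be the union of $\{s\}$ and the chosen members. For members $P,Q$ of the last two chains, put $M(P,Q)=c(\delta(S_0\cup P\cup Q))-b$. For $P\subseteq P'$ and $Q\subseteq Q'$, the defect is $2c(P'\setminus P,Q'\setminus Q)\ge0$. So $M$ is Monge and Lemma 9 applies.

**Running Time.** Step 2 has a constant number of rounds, so each box yields $\tilde O(1)$ systems. A box of length $N$ therefore costs $\tilde O(N^{t-1}\min\{N,2^{O(\sqrt{L\log L})}\})$, besides its oracle. The lengths are at most $n$ and sum to $\tilde O(n)$, and the volumes sum to $\tilde O(m)$. This proves Theorem 2(1), given Lemma 9.

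### 4.2 Fast Search in Two Chains

*Proof of Lemma 9.* The defect of a rectangle is the sum of the defects of its unit squares. In particular, it is monotone under inclusion. Let $D$ be the defect of the whole matrix, let $K\ge2$ be an integer parameter, and put $\tau=D/(4K)$. Call a rectangle *flat* if its defect satisfies $\Delta_h<D_h/K$ in some coordinate $h$. Subrectangles of flat rectangles are flat.

The *size* of a submatrix is its number of rows plus its number of columns. We will either find a feasible entry, or cover all feasible entries by submatrices that lie in flat rectangles and have small total size. We then recurse on these submatrices, which are again Monge.

**An estimate.** Split the columns greedily into maximal consecutive blocks, such that each block, taken with all rows, has defect at most $\tau$. Extending a block by the next column raises some coordinate of its defect above $\tau$. The extended blocks share no unit squares, so there are at most $4tK+1$ blocks. For a column $j$ in the block that begins at column $u$, put
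$$\hat M(i,j)=M(i,u)+M(1,j)-M(1,u).$$
The difference $\hat M(i,j)-M(i,j)$ is the defect of $[1,i]\times[u,j]$. Hence
$$M\le\hat M\le M+\tau.\tag{4}$$

Within a block, $\hat M$ is a vector depending on the row plus a vector depending on the column. So for any product $Z$ of $t$ intervals, we can use $t$-dimensional range trees to find the last entry with $\hat M\in Z$ in every row and in every column. This takes $\tilde O(K)$ time per unit of size.

First look for an entry with $\hat M\le0$. Such an entry is feasible by (4), and we return it. Assume from now on that there is none. If $D=0$, then $\hat M=M$ and we stop. So assume also that $D\ne0$.

**Types.** Call an entry a *candidate* if $\hat M\le\tau$ there. By (4), every feasible entry is a candidate. The *type* of a candidate records, for each coordinate $h$, which of the intervals $[0,\tau_h]$ and $(-2^{a+1},-2^a]$, for integers $a\ge0$, contains $\hat M_h$. There are $O(L^t)$ types. Any three numbers $x,x',x''$ in one such interval satisfy $x'+x''-x\le2\tau_h$.

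Fix a type. Compute the last column $J(i)$ holding a candidate of this type in row $i$, and the last row $I(j)$ holding one in column $j$. Ignore rows and columns that hold none. We claim that
$$[i,I(j)]\times[j,J(i)]\ \text{ is flat for every candidate }(i,j)\text{ of this type.}\tag{5}$$
Let $\Delta$ be the defect of this rectangle, and abbreviate $I=I(j)$ and $J=J(i)$. By (4),
$$\begin{aligned}\hat M(I,J)&\le M(i,J)+M(I,j)-M(i,j)-\Delta+\tau\\&\le\hat M(i,J)+\hat M(I,j)-\hat M(i,j)-\Delta+2\tau\ \le\ 4\tau-\Delta .\end{aligned}$$
Some coordinate of $\hat M(I,J)$ is positive. In that coordinate $\Delta_h<4\tau_h=D_h/K$, which proves (5).

**Covering the candidates.** Write $\lceil x\rceil_a$ and $\lfloor x\rfloor_a$ for $x$ rounded up and down to a multiple of $2^a$. For integers $1\le x\le x'$, there is an $a$ with $\lceil x\rceil_a=\lfloor x'\rfloor_a$: take the largest $a$ for which $[x,x']$ contains a multiple of $2^a$.

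For each pair $0\le a,a'\le L$, give

- row $i$ the key $(\lceil i\rceil_a,\ \lfloor J(i)\rfloor_{a'})$, and
- column $j$ the key $(\lfloor I(j)\rfloor_a,\ \lceil j\rceil_{a'})$.

Group the rows and columns by key, and discard groups that lack rows or lack columns. Let $(i,j)$ be a candidate of the fixed type. For a suitable pair $(a,a')$, its row and column have the same key $(i_0,j_0)$, where $i\le i_0\le I(j)$ and $j\le j_0\le J(i)$. By (5), the rectangle $[i,i_0]\times[j,j_0]$ is flat.

Consider a group with key $(i_0,j_0)$. For each of its rows $i$, find by binary search the least $j_i\le j_0$ such that $[i,i_0]\times[j_i,j_0]$ is flat. It exists because $D\ne0$. Decompose $[j_i,j_0]$ into $O(L)$ dyadic intervals. For each dyadic interval $T$ that occurs, form the submatrix whose rows are those that use $T$, and whose columns are the columns of the group in $T$.

If $i$ is the first row of such a submatrix, then the submatrix lies in the flat rectangle $[i,i_0]\times[j_i,j_0]$. Taken over all types and all pairs $(a,a')$, the submatrices cover every candidate. Each row and each column occurs in $O(L^{t+3})$ of them.

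**The recursion.** In each recursive call, no coordinate of $D$ increases, and some positive coordinate falls by a factor greater than $K$. Defects are integers bounded by $2^{L+2}$, so the depth is $O(1+L/\log K)$. Each level multiplies the total size by $O(L^{t+3})$, and each call takes $\tilde O(K)$ time per unit of size. The total time is thus $NK\cdot L^{O(1+L/\log K)}$. Choosing $\log_2K=\lceil\sqrt{L\log L}\,\rceil$ proves the lemma. ∎

## 5 A Conditional Lower Bound

Both hypotheses concern randomized algorithms, polynomially bounded integers, and every constant $\varepsilon_0>0$.

- The *3SUM hypothesis* (see [GO95]) says that one cannot decide in time $O(N^{2-\varepsilon_0})$ whether three sets of $N$ integers contain elements, one from each set, that sum to zero.
- The *Min-Weight $k$-Clique hypothesis* (see [LVW18]) says that one cannot find a minimum-weight $k$-clique in an edge-weighted $N$-vertex graph in time $O(N^{k-\varepsilon_0})$. For $k=3$, it is equivalent to the all-pairs shortest paths hypothesis [VW18].

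*Proof of Theorem 3.* Both reductions use $t$ internally disjoint paths from a vertex $s$ to a vertex $r$. Each path edge will have an integer *value* in criterion 1 and one in criterion 2. There may also be *cross edges* between paths, with nonnegative costs in these two criteria only.

Let $A$ bound the absolute values, let $T$ be a threshold, and put $H=tA+2|T|+1$. For $i\in\{1,2\}$, a path edge costs $A$ plus its value in criterion $i$, and a further $H$ if it lies on path $i$. Set $b_1=b_2=H+tA+2T$, which is positive and less than $2H$. For $i\ge3$, an edge costs $1$ in criterion $i$ if it lies on path $i$, and $0$ otherwise. Set $b_i=1$.

Even with the permitted excess, a cut within the budgets contains at most one edge of each path. If it did not separate $s$ from $r$, it would contain an even number of edges of each path, and hence none. That is impossible, because the paths connect all vertices. So the cut separates $s$ from $r$ and contains exactly one edge of each path. Conversely, each choice of one edge per path defines a cut. That cut is feasible exactly when, in criteria 1 and 2, its values and cross costs sum to at most $2T$.

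**Three criteria.** Path $j$ has one edge for each number $a$ of the $j$-th set, with values $(a,-a)$. Take $T=0$ and no cross edges. A feasible cut is then exactly a triple with sum zero. The graph has $O(N)$ vertices and edges.

**More criteria.** Put $k=t-1$. By the standard $k$-partite reduction and binary search, it suffices to solve the following problem. Given integer functions $w_{jl}$ on $\{0,\dots,N-1\}^2$ for $1\le j<l\le k$, decide whether some $x$ has $w(x):=\sum_{j<l}w_{jl}(x_j,x_l)\le T$. Let $Z=4\max|w_{jl}|$.

For $j\le k$, path $j$ has inner vertices $v_{j,1},\dots,v_{j,N-1}$ and edges numbered $0,\dots,N-1$. Cutting edge $x_j$ puts $v_{j,a}$ on the side of $s$ exactly when $a\le x_j$. For $j<l\le k$, join $v_{j,a}$ to $v_{l,a'}$ by a cross edge whose cost in both criteria is
$$Z-\big(w_{jl}(a,a')-w_{jl}(a-1,a')-w_{jl}(a,a'-1)+w_{jl}(a-1,a'-1)\big)\ \ge\ 0.$$
The indicator that this edge is cut equals $[a\le x_j]+[a'\le x_l]-2[a\le x_j][a'\le x_l]$. By telescoping, the cut edges between paths $j$ and $l$ cost $2w_{jl}(x_j,x_l)-2Zx_jx_l$, plus terms that depend on only one of $x_j$ and $x_l$. So, with $X=\sum_jx_j$, the total cross cost is
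$$2w(x)-ZX^2+\sum_{j\le k}g_j(x_j),$$
for integer functions $g_j$ that can be tabulated in $O(N^2)$ time.

The last path cancels the quadratic term. Its edges are numbered $0,\dots,kN-1$. Put $Y=2kNZ$. For $j\le k$, edge $a$ of path $j$ has values $(-g_j(a)+Ya,\ -g_j(a)-Ya)$. Edge $z$ of path $t$ has values $(Zz^2-Yz,\ Zz^2+Yz)$. The cut given by $(x,z)$ is feasible exactly when
$$2w(x)+Z(z^2-X^2)+Y|X-z|\le2T .$$
Since $Z|z^2-X^2|\le Y|X-z|$, the left side is at least $2w(x)$, with equality at $z=X$. So a feasible cut exists if and only if $\min_xw(x)\le T$. The graph has $O(N)$ vertices, $O(N^2)$ edges and polynomially bounded costs, which gives the bound.

**Interdiction.** Use the same graphs with unit weights. In a yes-instance $\mathsf{OPT}=0$, so an algorithm with a finite ratio must disconnect the graph. In a no-instance, no set within the permitted budgets disconnects it. ∎

## 6 Appendix

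### 6.1 Data Structures

*Proof of Lemma 6.* Number the vertices in the order $s,V_1,\dots,V_\kappa$, and give all of $V_0$ one further number. Each edge with an endpoint outside $V_0$ becomes two points in the plane, one for each orientation. For disjoint simple sets $A,B$, the edges of $E(A,B)$ correspond bijectively to the points in constantly many disjoint rectangles.

Build a two-dimensional range tree on these $O(v)$ points. It has $O(vL)$ canonical sets, and a query set is a disjoint union of $O(L^2)$ of them. Storing the total cost of each canonical set answers the first kind of query.

For TEST, call a set of integer vectors a *$\xi$-summary* of an edge set $F$ if two conditions hold. Every vector in the set is at least the cost of some choice of options on $F$. For every choice, of cost $x$, some vector in the set is at most $\xi x$. The options of a single edge form a $1$-summary.

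To merge $\xi$-summaries of two disjoint sets, form all pairwise sums. Round each coordinate up to a number with $\lceil\log_2(1/\varepsilon')\rceil+1$ significant bits, and remove duplicates. The result is a $(1+\varepsilon')\xi$-summary of the union.

Compute summaries of the canonical sets bottom-up in each secondary tree. For a query, merge the summaries of its canonical sets, and accept if some resulting vector is at most $(1+\varepsilon)\beta$. Merges are nested to depth $O(L^2)$, so a suitable $\varepsilon'=\Theta(\varepsilon/L^2)$ yields a $(1+\varepsilon)$-summary. This gives both guarantees of TEST.

Each summary has $O((L/\varepsilon')^t)$ vectors, which gives the time bounds. Finally, each vector stores pointers to the two vectors that produced it, so an accepted choice can be recovered in $\tilde O(v)$ time. ∎
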